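# Sharp comparison theorems for non-stationary two-stage methods with Hermitian semidefinite splittings, with applications to preconditioning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Block two-stage methods, and two-stage multisplitting methods with scalar weights, are studied for Hermitian positive definite systems. All splittings are assumed to have Hermitian positive semidefinite remainders. A non-stationary method is compared, in the energy operator norm, with the stationary method that uses its mean numbers of inner iterations (interpolated or rounded up). If these numbers move monotonically along a line, for instance if a common number increases or decreases, the stationary method is at least as good, for every matrix and every number of outer iterations. For arbitrary numbers, a reduction $\varepsilon$ obtained in $k$ outer iterations is matched by the stationary method within $\lceil k\frac{1+\varepsilon}{2(1-\varepsilon)}\log\frac1\varepsilon\rceil$ iterations. In an $m$-step preconditioner, no symmetric sequence of numbers improves the smallest eigenvalue by more than a factor $\gamma\approx1.0317$. Both factors are best possible for the multisplitting methods. The proof of the first result also gives a Golden–Thompson inequality for any number of Hermitian matrices whose partial sums trace a plane convex polygon.

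**Key words.** linear systems, two-stage methods, non-stationary methods, multisplitting methods, Hermitian matrix, comparison theorems, preconditioners, Golden–Thompson inequality.

**AMS subject classifications.** 65F10, 65F08, 15A42, 47A63.

## 1. Introduction

Consider the linear system

$$Ax=b, \tag{1.1}$$

where $A\in\mathbb C^{n\times n}$ is Hermitian positive definite. A two-stage method replaces the exact solves required by an outer splitting of $A$ with a number of inner iterations; see, e.g., [4], [13], [17]. We deal with its two usual parallel forms. In the first one, $A=M-N$ with $M=\mathrm{diag}(M_1,\dots,M_r)$, and $M_j=F_j-G_j$.

ALGORITHM 1 (BLOCK TWO-STAGE). Given $x^{(0)}$, for $l=1,2,\dots$:

1. For $j=1,\dots,r$, set $y_j=x_j^{(l-1)}$ and repeat $q(l,j)$ times
$$y_j\leftarrow F_j^{-1}\big(G_jy_j+(Nx^{(l-1)}+b)_j\big).$$
2. Set $x^{(l)}=(y_1^T,\dots,y_r^T)^T$.

The second one uses splittings $A=P_j-Q_j$ and $P_j=B_j-C_j$, and weights $\alpha_j>0$ with sum one.

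ALGORITHM 2 (TWO-STAGE MULTISPLITTING). Given $x^{(0)}$, for $l=1,2,\dots$:

1. For $j=1,\dots,r$, set $y_j=x^{(l-1)}$ and repeat $q(l,j)$ times
$$y_j\leftarrow B_j^{-1}\big(C_jy_j+Q_jx^{(l-1)}+b\big).$$
2. Set $x^{(l)}=\sum_j\alpha_jy_j$.

Throughout the paper we assume the following.

**(H)** *The matrices $N,G_j$ in Algorithm 1, and $Q_j,C_j$ in Algorithm 2, are Hermitian positive semidefinite.*

This includes the setting of the monotonicity theorems of Castel, Migallón and Penadés [5, §4]. It also holds for their preconditioners, which combine a diagonally compensated Block-Jacobi splitting with SSOR inner iterations.

We call the sequence of vectors $q^{(l)}=(q(l,1),\dots,q(l,r))$, $1\le l\le k$, a *schedule*. The method is *stationary* if the schedule is constant. Let $T(q)$ be the iteration matrix of one outer step. After $k$ steps the error has been multiplied by

$$U=T(q^{(k)})\cdots T(q^{(1)}).$$

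The choice of the schedule is singled out in [5, §5] as one of the most critical problems for these methods. Increasing and decreasing schedules are tested there, and a constant one is recommended on the basis of experience. The comparison theorems of [5] and [16] do not settle the matter, since they compare two stationary methods, one of which does more work. For related inner–outer processes, Giladi, Golub and Keller [8] found by asymptotic analysis that a constant tolerance is best among slowly varying ones in the inexact Chebyshev method. Machart, Anthoine and Baldassarre [15] showed that, in several cases, constant numbers of inner iterations minimize the cost of making an error bound small for inexact proximal methods. To compare the errors themselves, one needs a lower bound for a product of matrices that do not commute.

In this paper we obtain such bounds. Let $\bar q=\frac1k\sum_lq^{(l)}$. The stationary method with $\bar q$ performs, in $k$ steps, the same number of communications and of inner iterations as the given one. We say that a schedule is a *ramp* if

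$$q^{(l)}=a+t_ld,\qquad a,d\in\mathbb R^r,\qquad t_1\ge t_2\ge\dots\ge t_k. \tag{1.2}$$

The signs in $d$ are arbitrary. Thus every nondecreasing or nonincreasing schedule common to all processors is a ramp, whatever its speed or its jumps. Under (H) we prove three results.

* For every ramp, $\|U\|_A\ge\|T(\bar q)^k\|_A$ (Theorem 4.2). The constant schedule is therefore exactly optimal among ramps, for each individual system and each $k$.
* For every schedule, $\|T(\bar q)^k\|_A\le\exp\big(-2\frac{1-\varepsilon}{1+\varepsilon}\big)$, where $\varepsilon=\|U\|_A$. For Algorithm 2 this is sharp for each $\varepsilon\in(0,1)$ (Theorems 5.2 and 5.4).
* In an $m$-step preconditioner, a symmetric schedule improves the smallest eigenvalue by at most about $3.2\%$. For Algorithm 2 the constant is sharp (Theorem 6.1).

When $\bar q$ is not an integer vector, $T(\bar q)$ is defined by fractional powers. The inequalities remain valid if $\bar q$ is rounded up.

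The first result depends on the order of the factors, and so it is not a consequence of convexity alone. The schedule $1,2,2,3$ never beats $2,2,2,2$, whereas $2,1,3,2$ can beat it by an arbitrarily large factor (Example 4.3). The same obstacle is known for the Golden–Thompson inequality [9], [20], whose direct extensions to three matrices are false. The extensions of Lieb [14], of Sutter, Berta and Tomamichel [19], and of Hiai, König and Tomamichel [11] average over resolvents or over unitary rotations, which a two-stage method does not perform. We show that no averaging is needed when the exponents are arranged along a convex polygon (Theorem 3.3). To our knowledge this inequality is new.

The tools are Furuta's inequality in the form given in [6], Hansen's inequality [10], and compound matrices, used as in [2]. For arbitrary schedules we adapt the proof of the quantum union bound [7] given by O'Donnell and Venkateswaran [18]. Section 2 collects the preliminaries, and §3 contains the inequalities for products of exponentials. Monotone and arbitrary schedules are treated in §4 and §5, and preconditioners in §6.

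## 2. Notation and preliminaries

For Hermitian matrices, $X\succeq Y$ ($X\succ Y$) means that $X-Y$ is positive semidefinite (definite). Real eigenvalues $\lambda_i$ and singular values $\sigma_i$ are numbered in decreasing order, and $\rho$ is the spectral radius. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\hat X=A^{1/2}XA^{-1/2}$. The energy operator norm is $\|X\|_A=\|\hat X\|$.

The $p$th compound matrix $\wedge^pX$ respects products, adjoints and powers of positive definite matrices, and $\|\wedge^pX\|=\sigma_1(X)\cdots\sigma_p(X)$. Moreover, $\wedge^pe^Z=e^{Z^{[p]}}$, where $Z^{[p]}$ depends linearly on $Z$ and is Hermitian (diagonal) when $Z$ is; see, e.g., [3].

THEOREM 2.1. *Let $X,Y\succ O$.*

(a) *If $X\succeq Y$, then $\log X\succeq\log Y$.*

(b) *If $\|V\|\le1$ and $0<\theta\le1$, then $V^HX^\theta V\preceq(V^HXV)^\theta$.*

(c) *If $\log X\succeq\log Y$ and $s,t>0$, then $(Y^{t/2}X^sY^{t/2})^{t/(s+t)}\succeq Y^t$.*

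*Proof.* Part (a) is Löwner's; see [3, Chapter V]. Part (b) is due to Hansen [10], the rectangular case following by padding with zeros. For (c) see Fujii, Furuta and Kamei [6], and also [12]; the case $s=t$ is Ando's [1]. ∎

The iteration matrices of Algorithms 1 and 2 are, respectively (cf. [5, §3]),

$$T(q)=I-\mathrm{diag}\big(I-(F_j^{-1}G_j)^{q_j}\big)M^{-1}A,$$

$$T(q)=I-\sum_{j=1}^r\alpha_j\big(I-(B_j^{-1}C_j)^{q_j}\big)P_j^{-1}A.$$

As the next proof shows, the inner iteration matrices are diagonalizable, with eigenvalues in $[0,1)$. Hence these formulas define $T(q)$ for all real $q_j>0$.

LEMMA 2.2. *Under* (H), *$O\preceq\hat T(q)\prec I$. Moreover, there are a rectangular matrix $W$ and nonnegative diagonal matrices $L_1,\dots,L_r$ such that*

$$\hat T(q)=W^He^{-L(q)}W,\qquad L(q)=\sum_{j=1}^rq_jL_j. \tag{2.1}$$

*Proof.* For Algorithm 1, put $K_j=I-M_j^{1/2}F_j^{-1}M_j^{1/2}=M_j^{1/2}(F_j^{-1}G_j)M_j^{-1/2}$ and $Y=M^{-1/2}A^{1/2}$. Since $F_j\succeq M_j$ and $M\succeq A\succ O$, we have $O\preceq K_j\prec I$ and $Y^HY\preceq I$. Also,

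$$\hat T(q)=(I-Y^HY)+Y^H\mathrm{diag}(K_j^{q_j})\,Y.$$

As $Y$ is nonsingular, the first assertion follows. By the spectral theorem, the right-hand side is a finite sum of terms $\mu^{q_j}zz^H$, where $0<\mu\le1$ and neither $\mu$ nor $z$ depends on $q$. Taking the vectors $z^H$ as the rows of $W$ gives (2.1). For Algorithm 2, $\hat T(q)$ is a convex combination of $r$ matrices of this form, each with a single block. ∎

By (2.1), $\hat T(q)\preceq\hat T(q')$ if $q\ge q'$ componentwise. This justifies the remark on rounding in §1.

All the matrices $\hat T(q)$ have the same kernel, $\ker W$. We exclude the trivial case $T(q)=O$. Restricting to $(\ker W)^\perp$ removes only zero eigenvalues and zero singular values. Therefore, in proving the inequalities of §4 and §5, we may suppose that $W$ has full column rank, so that $\hat T(q)\succ O$.

It is convenient to allow exponents $w_l>0$. For positive vectors $q^{(1)},\dots,q^{(k)}$ we set

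$$U=T(q^{(k)})^{w_k}\cdots T(q^{(1)})^{w_1},\qquad w=\sum_lw_l,\qquad\bar q=\frac1w\sum_lw_lq^{(l)}. \tag{2.2}$$

The algorithms correspond to $w_l=1$. The exponent $1/2$ is needed in §6.

## 3. Ordered products of exponentials

We begin by iterating Theorem 2.1(c) along a chain.

LEMMA 3.1. *Let $X_1\succeq\dots\succeq X_h$ be Hermitian, let $c_1,\dots,c_h>0$, and put $V=e^{c_hX_h}\cdots e^{c_1X_1}$. Then*

$$\log(VV^H)\succeq2(c_1+\dots+c_h)X_h.$$

*Proof.* For $h=1$ there is equality. For $h>1$, write $V=e^{c_hX_h}V_0$ and $u=c_1+\dots+c_{h-1}$. By induction,

$$\log(V_0V_0^H)\succeq2uX_{h-1}\succeq2uX_h.$$

Apply Theorem 2.1(c) with $X=(V_0V_0^H)^{1/(2u)}$, $Y=e^{X_h}$, $s=2u$ and $t=2c_h$. It gives $(VV^H)^{c_h/(u+c_h)}\succeq e^{2c_hX_h}$. Taking logarithms completes the induction. ∎

The next result is the basic step. It bounds the norm of a long product from below by means of two adjacent factors.

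THEOREM 3.2. *Let $1\le h<k$, and let $X_1,\dots,X_k$ be Hermitian with*

$$X_1\succeq\dots\succeq X_h,\qquad X_{h+1}\preceq\dots\preceq X_k.$$

*Let $c_l>0$ satisfy $\sum_{l\le h}c_l=\sum_{l>h}c_l=u$. Then*

$$\log\big\|e^{c_kX_k}\cdots e^{c_1X_1}\big\|\ge u\,\lambda_1(X_h+X_{h+1}).$$

*Proof.* Let

$$V_1=e^{c_hX_h}\cdots e^{c_1X_1},\qquad V_2=e^{c_kX_k}\cdots e^{c_{h+1}X_{h+1}},\qquad\nu=\|V_2V_1\|.$$

From $V_2V_1V_1^HV_2^H\preceq\nu^2I$ we get $V_1V_1^H\preceq\nu^2(V_2^HV_2)^{-1}$. By Theorem 2.1(a),

$$\log(V_1V_1^H)+\log(V_2^HV_2)\preceq2(\log\nu)I.$$

Lemma 3.1 bounds the first term below by $2uX_h$. Applied to $V_2^H$ and the chain $X_k\succeq\dots\succeq X_{h+1}$, it bounds the second term below by $2uX_{h+1}$. ∎

Before returning to two-stage methods, we give the consequence for exponentials announced in §1.

THEOREM 3.3. *Let $Z_1,\dots,Z_k$ belong to a two-dimensional real space of Hermitian matrices of order $n$. Suppose that*

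$$O,\quad Z_1,\quad Z_1+Z_2,\quad\dots,\quad Z=Z_1+\dots+Z_k$$

*are, in this order, the vertices of a convex polygon. Then*

$$\prod_{i=1}^p\lambda_i(e^Z)\le\prod_{i=1}^p\sigma_i\big(e^{Z_k}\cdots e^{Z_1}\big),\qquad1\le p\le n. \tag{3.1}$$

*In particular,*

$$\mathrm{tr}\,e^{Z_1+\dots+Z_k}\le\mathrm{tr}\big(e^{Z_1/2}\cdots e^{Z_{k-1}/2}e^{Z_k}e^{Z_{k-1}/2}\cdots e^{Z_1/2}\big). \tag{3.2}$$

*Proof.* By continuity we may suppose that no $Z_l$ is parallel to $Z$. Choose $Y$ so that the polygon lies in the half-plane $\{aZ+sY:s\ge0\}$, and write $Z_l=a_lZ+s_lY$. Then $\sum a_l=1$, $\sum s_l=0$ and $s_l\ne0$.

By convexity, the polar angles $\theta_l\in(-\pi,\pi)$ of the vectors $(a_l,s_l)$ decrease with $l$. Hence there is an $h$ such that $s_l>0$ exactly for $l\le h$. The ratio $a_l/|s_l|=\cot|\theta_l|$ increases for $l\le h$ and decreases for $l>h$.

Let $\lambda=\lambda_1(Z)$, with unit eigenvector $v$, and define

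$$c_l=|s_l|,\qquad X_l=\frac{a_l}{|s_l|}(Z-\lambda I)+\mathrm{sign}(s_l)Y.$$

Since $Z-\lambda I\preceq O$, the hypotheses of Theorem 3.2 hold. We have $v^H(X_h+X_{h+1})v=0$ and $c_lX_l=Z_l-a_l\lambda I$. Therefore $e^{-\lambda}\|e^{Z_k}\cdots e^{Z_1}\|\ge1$, which is (3.1) for $p=1$.

The same argument, applied to $Z_l^{[p]}=a_lZ^{[p]}+s_lY^{[p]}$, proves (3.1) for every $p$. These inequalities imply the corresponding inequality for each unitarily invariant norm [3, Chapters II and IV]. The Frobenius norm, with $Z_l/2$ in place of $Z_l$, gives (3.2). ∎

Every triangle is convex, so the case $k=2$ of (3.2) is the Golden–Thompson inequality.

## 4. Monotone schedules

The logarithms of the matrices $\hat T(q)$ need not lie in a plane. The next lemma supplies the ordering needed in Theorem 3.2.

LEMMA 4.1. *Let $S(q)=W^He^{-L(q)}W$, where $W$ has full column rank and $L(q)$ is real diagonal and linear in $q\in\mathbb R^r$. Fix $\bar q$, and let $v$ be a unit eigenvector of $S(\bar q)$ for $\bar\rho=\rho(S(\bar q))$. For $d\in\mathbb R^r$ and $s>0$, define*

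$$X_d(s)=\frac1s\log\frac{S(\bar q+sd)}{\bar\rho}.$$

*Then $X_d(s')\preceq X_d(s)$ for $0<s'\le s$. Moreover, there is a linear functional $\ell$ on $\mathbb R^r$ such that $v^HX_d(s)v\ge\ell(d)$ for all $d$ and $s$.*

*Proof.* Let $V=\bar\rho^{-1/2}e^{-L(\bar q)/2}W$. Then

$$\|V\|=1,\qquad V^HVv=v,\qquad S(\bar q+sd)/\bar\rho=V^He^{-sL(d)}V.$$

By Theorem 2.1(b) with $\theta=s'/s$,

$$V^He^{-s'L(d)}V\preceq\big(V^He^{-sL(d)}V\big)^{s'/s}.$$

Taking logarithms and dividing by $s'$ proves the first assertion.

Now let $f(s)=v^H\log(V^He^{-sL(d)}V)v$, so that $f(0)=0$. The derivative of the logarithm at $X$ in the direction $E$ is $\int_0^\infty(X+tI)^{-1}E(X+tI)^{-1}dt$. Since $V^HVv=v$, it follows that

$$f'(0)=-v^HV^HL(d)Vv.$$

Call this number $\ell(d)$. It is linear in $d$. By the first assertion $f(s)/s$ is nondecreasing, and so $f(s)/s\ge f'(0)$. ∎

THEOREM 4.2. *Consider Algorithm 1 or 2 under* (H). *Let $q^{(1)},\dots,q^{(k)}$ be a ramp, and let $U$, $w$ and $\bar q$ be as in (2.2). Then*

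$$\prod_{i=1}^p\sigma_i(\hat U)\ge\prod_{i=1}^p\lambda_i(T(\bar q))^w,\qquad1\le p\le n. \tag{4.1}$$

*In particular, if all $w_l=1$,*

$$\big\|T(q^{(k)})\cdots T(q^{(1)})\big\|_A\ge\rho(T(\bar q))^k=\big\|T(\bar q)^k\big\|_A.$$

*Proof.* Let $p=1$. By (1.2), $q^{(l)}=\bar q+s_ld$, with $s_1\ge\dots\ge s_k$ and $\sum w_ls_l=0$. If all $s_l$ vanish, there is equality. Otherwise, a small increase of $t_1$ makes all $s_l$ nonzero. By continuity we may thus suppose that

$$s_1\ge\dots\ge s_h>0>s_{h+1}\ge\dots\ge s_k.$$

Use Lemma 4.1 with $S=\hat T$, and set

$$c_l=w_l|s_l|,\qquad X_l=\begin{cases}X_d(s_l),&l\le h,\\ X_{-d}(|s_l|),&l>h.\end{cases}$$

The numbers $|s_l|$ are nonincreasing for $l\le h$ and nondecreasing for $l>h$. Hence $X_1\succeq\dots\succeq X_h$ and $X_{h+1}\preceq\dots\preceq X_k$. Furthermore, $\sum_{l\le h}c_l$ and $\sum_{l>h}c_l$ have a common value $u$, and

$$e^{c_lX_l}=\big(\hat T(q^{(l)})/\bar\rho\big)^{w_l}.$$

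Theorem 3.2 and the second part of Lemma 4.1 now give

$$\log\frac{\|\hat U\|}{\bar\rho^{\,w}}\ge u\,v^H(X_h+X_{h+1})v\ge u\big(\ell(d)+\ell(-d)\big)=0.$$

This argument used only the form (2.1). For $p\le\mathrm{rank}\,W$, the matrices

$$\wedge^p\hat T(q)=(\wedge^pW)^He^{-L(q)^{[p]}}(\wedge^pW)$$

have the same form, and the argument applied to them yields (4.1). For larger $p$, both sides of (4.1) vanish. ∎

By (4.1), the stationary method is at least as good in every unitarily invariant norm of $\hat U$. For instance, it gives the least mean square energy error among ramps with the same mean, when the initial error is random with mean zero and covariance $A^{-1}$.

The following example shows that monotonicity cannot be omitted, even if all processors use the same number of inner iterations.

EXAMPLE 4.3. Consider Algorithm 2 with $r=3$ and $A=P_j=I$ of order two. Let

$$z_1=(1,2)^T,\qquad z_2=(1,0)^T,\qquad z_3=(1,-2)^T,$$

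and let $\Pi_j$ be the orthogonal projector onto the span of $z_j$. For $\nu>1$, take $B_j=(I-\nu^{-j}\Pi_j)^{-1}$ and

$$(\alpha_1,\alpha_2,\alpha_3)=\beta^{-1}(5,\nu^3,5\nu^4),\qquad\beta=5+\nu^3+5\nu^4.$$

Then (H) holds and $B_j^{-1}C_j=\nu^{-j}\Pi_j$. With $t$ inner iterations in each processor, the iteration matrix is

$$T_t=\beta^{-1}\nu^{3-2t}S_t,\qquad S_t=\nu^{t-3}z_1z_1^T+z_2z_2^T+\nu^{1-t}z_3z_3^T.$$

As $\nu\to\infty$,

$$S_1\to\begin{bmatrix}2&-2\\-2&4\end{bmatrix},\qquad S_2\to\begin{bmatrix}1&0\\0&0\end{bmatrix},\qquad S_3\to\begin{bmatrix}2&2\\2&4\end{bmatrix}.$$

Consequently,

$$\frac{\|T_2T_3T_1T_2\|}{\|T_2^4\|}=\frac{\|S_2S_3S_1S_2\|}{\|S_2^4\|}\to0.$$

By contrast, Theorem 4.2 gives $\|T_3T_2T_2T_1\|\ge\|T_2^4\|$ for every $\nu$.

For componentwise monotone schedules that need not be ramps, each singular value can be enclosed. This is a non-stationary counterpart of [5, Theorems 4.2 and 4.3].

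THEOREM 4.4. *Assume* (H) *and $w_l=1$. Let $q^{(1)}\le\dots\le q^{(k)}$, or $q^{(1)}\ge\dots\ge q^{(k)}$, componentwise. Denote by $q^-$ and $q^+$ the smallest and the largest of these vectors. Then*

$$\lambda_i(T(q^+))^k\le\sigma_i(\hat U)\le\lambda_i(T(q^-))^k,\qquad1\le i\le n.$$

*Proof.* Reversing the schedule replaces $\hat U$ by $\hat U^H$, so we may suppose that it is nondecreasing. The matrices $X_l=\log\hat T(q^{(l)})$ then satisfy $X_1\succeq\dots\succeq X_k$. By Lemma 3.1, $\log(\hat U\hat U^H)\succeq2kX_k$. The same lemma, applied to $\hat U^{-1}$ and the chain $-X_k\succeq\dots\succeq-X_1$, gives $\log(\hat U^H\hat U)\preceq2kX_1$. Weyl's monotonicity theorem finishes the proof. ∎

## 5. Arbitrary schedules

We now let each processor choose its numbers of inner iterations freely. The following lemma and its proof are a continuous version of those given for projectors in [18].

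LEMMA 5.1. *Let $R_1,\dots,R_k\succeq O$ and $\varepsilon=\|e^{-R_k}\cdots e^{-R_1}\|$. For every unit vector $v$,*

$$\sum_lv^HR_lv\ge2\,\frac{1-\varepsilon}{1+\varepsilon}.$$

*Proof.* Put $R(t)=R_l$ on $[l-1,l)$, and solve $x'=-R(t)x$ with $x(0)=v$. Then $\eta=\|x(k)\|\le\varepsilon\le1$ and $\int_0^kx^HRx\,dt=(1-\eta^2)/2$. By the Cauchy–Schwarz inequality,

$$1-\eta\le1-\mathrm{Re}\,v^Hx(k)=\mathrm{Re}\int_0^kv^HRx\,dt\le\Big(\sum_lv^HR_lv\Big)^{1/2}\Big(\frac{1-\eta^2}2\Big)^{1/2}.$$

Hence the sum is at least $2(1-\eta)/(1+\eta)$, which is a decreasing function of $\eta$. ∎

THEOREM 5.2. *Consider Algorithm 1 or 2 under* (H), *with any schedule. Let $U$, $w$ and $\bar q$ be as in (2.2), and let $\varepsilon=\|U\|_A$. Then*

$$\rho(T(\bar q))^w\le\exp\Big(-2\,\frac{1-\varepsilon}{1+\varepsilon}\Big). \tag{5.1}$$

*Proof.* Let $R_l=-w_l\log\hat T(q^{(l)})\succeq O$. Take $v$, $\bar\rho$ and $\ell$ from Lemma 4.1. With $d=q^{(l)}-\bar q$ and $s=1$, that lemma gives

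$$v^HR_lv\le w_l\big(\log(1/\bar\rho)-\ell(q^{(l)}-\bar q)\big).$$

The terms containing $\ell$ add up to zero. Thus $\sum_lv^HR_lv\le w\log(1/\bar\rho)$, and Lemma 5.1 yields (5.1). ∎

Therefore, if some schedule attains the reduction $\varepsilon$ in $k$ outer iterations, the stationary method with $\bar q$ attains it in $\lceil g(\varepsilon)k\rceil$ iterations, where

$$g(\varepsilon)=\frac{1+\varepsilon}{2(1-\varepsilon)}\log\frac1\varepsilon.$$

For example, $g(1/2)\approx1.04$, $g(10^{-1})\approx1.41$ and $g(10^{-6})\approx6.91$. This factor does not depend on $A$, on the splittings or on the number of processors.

Theorems 4.2 and 5.2 can also be stated in terms of time. Suppose that an outer iteration costs $c(q)>0$, with $c$ convex. The parallel time $c_0+\max_jc_jq_j$ is an example. The best stationary cost per unit of logarithmic error reduction, with real numbers $q_j\ge1$ allowed, is

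$$\tau=\inf_q\frac{c(q)}{\log(1/\rho(T(q)))}.$$

COROLLARY 5.3. *Assume* (H), *and let $0<\varepsilon<1$. Every schedule with $\|U\|_A\le\varepsilon$ costs at least $\tau\log(1/\varepsilon)/g(\varepsilon)$. If it is a ramp, it costs at least $\tau\log(1/\varepsilon)$.*

*Proof.* By convexity, the cost is at least $kc(\bar q)\ge\tau k\log(1/\rho(T(\bar q)))$. Apply Theorem 5.2 or Theorem 4.2. ∎

The function $g$ cannot be lowered at any point.

THEOREM 5.4. *For each $\varepsilon\in(0,1)$ there is a sequence of instances of Algorithm 2, satisfying* (H) *with $A=I$ of order two, and of integer schedules with integer means, along which*

$$\|U\|_A\to\varepsilon,\qquad\rho(T(\bar q))^k\to\exp\Big(-2\,\frac{1-\varepsilon}{1+\varepsilon}\Big).$$

*Here $r$ and $k$ vary along the sequence.*

*Proof.* Put $\eta=(1-\varepsilon)/(1+\varepsilon)$. We first construct matrices that nearly give equality in Lemma 5.1, with $v=e_1$.

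For an integer $p\ge1$, let $\phi=\pi/p$ and $\psi_j=(j-\frac12)\phi$, and define

$$x_j=e_1+\eta(\cos j\phi,\ \sin j\phi)^T,\quad0\le j\le p,$$

$$z_j=(\sin\psi_j,\ -\cos\psi_j)^T,\quad1\le j\le p.$$

With $\xi=\eta\sin(\phi/2)$ and $\beta_j=\sin\psi_j$, we have $0<\xi/\beta_j\le\eta<1$ and

$$x_{j-1}-x_j=2\xi z_j,\qquad z_j^Tx_{j-1}=\beta_j+\xi.$$

Hence the positive semidefinite matrices

$$R_j=\log\Big(\frac{\beta_j+\xi}{\beta_j-\xi}\Big)z_jz_j^T$$

satisfy $e^{-R_j}x_{j-1}=x_j$. Since $x_0=(1+\eta)e_1$ and $x_p=(1-\eta)e_1$, the product $e^{-R_p}\cdots e^{-R_1}$ maps $e_1$ to $\varepsilon e_1$.

For $0\le y\le\eta$, the power series gives $0\le\log\frac{1+y}{1-y}-2y\le y^2/(1-\eta^2)$. Therefore

$$\sum_{j=1}^pe_1^TR_je_1=\sum_{j=1}^p2\xi\beta_j+O(p\xi^2)=e_1^T(x_0-x_p)+O(1/p)=2\eta+O(1/p).$$

Put $R_0=\nu e_2e_2^T$ at the beginning of the list. This does not change the sum, and $e^{-R_p}\cdots e^{-R_0}\to\varepsilon e_1e_1^T$ as $\nu\to\infty$. Finally, add a small positive multiple of $I$ to each matrix and renumber. For any $\delta>0$ we obtain in this way $R_1,\dots,R_r\succ O$ with

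$$\Big|\,\|e^{-R_r}\cdots e^{-R_1}\|-\varepsilon\Big|<\delta,\qquad\lambda_{\min}(R_1+\dots+R_r)<2\eta+\delta. \tag{5.2}$$

We now realize these products by Algorithm 2. For a positive integer $s$, take

$$P_j=A=I,\qquad\alpha_j=1/r,\qquad B_j=\big(I-e^{-R_j/s^2}\big)^{-1}.$$

Then (H) holds, and $T(q)=\frac1r\sum_je^{-q_jR_j/s^2}$.

Use $r$ phases of $s$ outer iterations each, so that $k=rs$. During phase $j$, processor $j$ performs $1+rs$ inner iterations and every other processor performs one. All components of $\bar q$ equal $1+s$. As $s\to\infty$, the iteration matrix in phase $j$ is $I-R_j/s+O(s^{-2})$, while $T(\bar q)=I-\frac1k\sum_jR_j+O(s^{-2})$. Thus

$$U\to e^{-R_r}\cdots e^{-R_1},\qquad T(\bar q)^k\to e^{-(R_1+\dots+R_r)}.$$

Let $\delta\to0$, choosing $s$ large enough for each $\delta$. By (5.2), $\|U\|\to\varepsilon$ and $\liminf\rho(T(\bar q))^k\ge e^{-2\eta}$. Theorem 5.2 gives the matching bound for the upper limit. ∎

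## 6. Applications to preconditioning

Following [5, §5], a preconditioner $\mathcal M$ for the conjugate gradient method is obtained from $m$ outer iterations with a zero initial vector. Then

$$\mathcal M^{-1}A=I-T(q^{(m)})\cdots T(q^{(1)}).$$

We call the schedule *symmetric* if $q^{(l)}=q^{(m+1-l)}$ for all $l$. Let $\bar q$ be its mean, and let $\bar{\mathcal M}$ be the stationary preconditioner, so that $\bar{\mathcal M}^{-1}A=I-T(\bar q)^m$. We write cond for the ratio of the extreme eigenvalues, and define

$$\gamma=\sup_{0<y<1}\frac{4y}{(1+y)^2(1-e^{-4y})}.$$

Numerically, $\gamma\approx1.0317$, attained near $y=0.672$.

THEOREM 6.1. *Consider Algorithm 1 or 2 under* (H), *with a symmetric schedule of any length $m$. Then $\mathcal M\succ O$ and*

$$\lambda_{\min}(\mathcal M^{-1}A)\le\gamma\,\lambda_{\min}(\bar{\mathcal M}^{-1}A). \tag{6.1}$$

*If $T(\bar q)$ is singular, then also*

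$$\mathrm{cond}(\bar{\mathcal M}^{-1}A)\le\gamma\,\mathrm{cond}(\mathcal M^{-1}A). \tag{6.2}$$

*If $q^{(1)},\dots,q^{(\lceil m/2\rceil)}$ is a ramp, both statements hold with $\gamma$ replaced by $1$. Over all instances of Algorithm 2 and all symmetric schedules, $\gamma$ is the best constant in both.*

*Proof.* Let $V$ be the product (2.2) of the first $\lceil m/2\rceil$ steps. All its exponents are one, except that the last is $1/2$ when $m$ is odd. The exponents add up to $m/2$, and the weighted mean is $\bar q$. By symmetry of the schedule,

$$A^{1/2}\mathcal M^{-1}A^{1/2}=I-\hat V^H\hat V.$$

Since $\varepsilon=\|V\|_A<1$, this matrix is positive definite. Put $y=(1-\varepsilon)/(1+\varepsilon)$. Then

$$\lambda_{\min}(\mathcal M^{-1}A)=1-\varepsilon^2=\frac{4y}{(1+y)^2}.$$

Theorem 5.2, applied to $V$, gives

$$\lambda_{\min}(\bar{\mathcal M}^{-1}A)=1-\rho(T(\bar q))^m\ge1-e^{-4y}.$$

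This proves (6.1). For a ramp, Theorem 4.2 gives $\varepsilon^2\ge\rho(T(\bar q))^m$, and hence the constant one.

If $T(\bar q)$ is singular, all the $T(q)$ share a nonzero null vector, by Lemma 2.2. The largest eigenvalue of both preconditioned matrices is then one, and (6.2) is equivalent to (6.1).

For sharpness, fix $y\in(0,1)$ and apply Theorem 5.4 with $\varepsilon=(1-y)/(1+y)$. Follow each schedule by its reversal. The ratio of the two smallest eigenvalues tends to $4y/((1+y)^2(1-e^{-4y}))$. To make $T(\bar q)$ singular, append an uncoupled unknown for which $A$, $P_j$ and $B_j$ all equal one. This does not change that ratio. ∎

Any two vectors form a ramp. Thus, for $m\le4$, no symmetric schedule improves the smallest eigenvalue at all.

The singularity required in (6.2) is common. In Algorithm 1, $T(q)x=0$ whenever $Nx=0$ and $\mathrm{diag}(G_j)x=0$. For symmetric Gauss–Seidel inner iterations, $G_j=E_jD_j^{-1}E_j^H$, where $D_j$ and $E_j$ are the diagonal and strictly lower triangular parts of $M_j$. So $G_j$ annihilates the first coordinate vector of its block. With the row-sum compensation used in [5, §5], $N$ annihilates it too, provided that this unknown is not coupled to another block. This is the case for the Laplace and biharmonic problems of [5]. For those preconditioners, no symmetric redistribution of the inner iterations among the $m$ steps improves the square root of the condition number by more than the factor $\sqrt\gamma\approx1.016$.

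We close with the limits of these results. The comparisons concern the error operators, and not each individual initial vector. The inequalities hold for both algorithms, but $g$ and $\gamma$ have been shown to be optimal only for Algorithm 2. Non-Hermitian inner splittings, such as the forward Gauss–Seidel sweeps of [5, Table 5.4], are outside (H) and are not covered.
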